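# Matching Every Small POMDP Controller That a Planner Covers: Bounded-Horizon Synthesis in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata learning can turn a sampling-based planner for a partially observable Markov decision process (POMDP) into a controller. The guarantee recently given for this approach requires the planner's policy to be exactly finite-state and already winning, and it does not bound the running time. We remove both requirements for explicit POMDPs and bounded horizons. From action queries to an arbitrary randomized planner, our algorithm builds a stand-alone controller. With high probability, this controller matches, up to $\varepsilon$, the payoff that any $m$-node controller with deterministic memory updates collects on the part of its behaviour that the planner covers within a factor $C$. The running time is polynomial in the input size, the horizon, $m$, $C$ and $1/\varepsilon$. The output is a polynomial-time program. We show that it cannot be an explicit finite-state controller unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even for perfect planners. For deterministic finite-state planners, we also learn controllers that are model checked exactly against infinite-horizon safety and reachability, in expected time polynomial in the model, the planner's memory and settling time, and the inverse of its winning margin.

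## 1 Introduction

Online planners often choose good actions in POMDPs that offline synthesis cannot solve. However, they must search again at every step, and they provide no fixed object that can be analysed before deployment. Chakraborty, Majumdar, Mathew, Mukherjee and Raskin [1] proposed to use a planner as the *action oracle* of an $L^*$-style learner, with a model checker judging the hypotheses. They prove that their framework, CPLUS, returns a correct finite-state controller (FSC) if the oracle follows a regular winning policy.

A sampling-based planner has little reason to satisfy this hypothesis. It breaks ties at random, its choices depend on real-valued beliefs, and it makes mistakes. A more plausible hope is that good finite-state behaviour occurs, with noticeable probability, *among* the things that the planner does. We ask whether this is enough for efficient synthesis.

Our main result is that it is enough when the POMDP is given explicitly and the horizon $T$ is bounded. Let $\sigma$ be the planner's policy, on which we make no assumption, and let $R$ be a payoff with values in $[0,1]$. In time polynomial in the input size, $T$, $m$, $C$ and $1/\varepsilon$, we find with high probability a controller $\pi$ such that

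$$\mathbb E^{\pi}[R]\ \ge\ \sum_h R(h)\,\min\{\mathbb P^{\mathcal F}(h),\;C\,\mathbb P^{\sigma}(h)\}-\varepsilon$$

for every FSC $\mathcal F$ with $m$ nodes (Theorem 1). Here $\mathcal F$ may randomize its actions, but it updates its memory deterministically. The controller $\pi$ runs in polynomial time and never calls the planner.

For $C=1$, this says that a planner at total variation distance $\eta$ from a small FSC can be compiled with loss $\eta+\varepsilon$, with no factor depending on the horizon. For $C>1$, the controller can be much better than the planner. It is enough that the planner reproduces each run of a good FSC with inverse-polynomial probability.

The controller $\pi$ is a program, and its value is established by simulation. Two further results concern the role of FSCs and of exact model checking. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm can return an explicit FSC, even if the oracle is itself a small FSC that is surely safe (Theorem 2). For deterministic regular oracles, this obstacle disappears if one learns an automaton over *hidden paths*. Such an automaton can be executed from observations alone and model checked exactly, also against unbounded reachability. The expected learning time is polynomial in the model, the oracle's memory, the time it takes to settle, and the inverse of its margin over the threshold (Theorem 3).

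**Related Works.** The closest work is [1]. Automata learning is also used for POMDP control in [3,4], and FSCs are extracted from neural policies in [5]. To our knowledge, none of these methods has a polynomial-time guarantee relative to the best small controller. Without an oracle, finding that controller is NP-hard [6].

Liu and Moitra [7] learn low-rank sequence distributions from conditional queries; their main theorem assumes that the target has low rank. Rohatgi et al. [8] study imitation under misspecification. They show that next-token objectives lose a factor linear in the horizon, and they avoid this loss with an estimator that is not efficient in general. Our benchmark adapts single-policy coverage and clipped density ratios from reinforcement learning [9,10].

Several of our tools are borrowed. Lemma 2 is a classical-query version of the agnostic learner for matrix product states of Bakshi et al. [11, App. B], which builds on [12] and is related to the tensor-train decomposition [13]. Its estimator follows Kushilevitz and Mansour [14]. Boosting such a learner is studied for quantum states in [15]. Our optimization step is a Frank–Wolfe iteration [16] on the sequence form [17], in the spirit of agnostic boosting [18]. What we add is a way to turn correlating functions into observation-based policies, and to compete with truncated likelihood ratios, which need not have low rank. Theorem 2 uses a graph product, as do hardness proofs for proper learning [19]; see also [20].

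## 2 Preliminaries

We write $u_+=\max\{u,0\}$, and $\mathrm{TV}$ for the total variation distance.

**Definition 1 (POMDP).** A POMDP is a tuple $\mathcal P=(S,A,P,s_0,Z,O)$ with finite sets of states $S$, actions $A$ and observations $Z$, rational transition probabilities $P(s,a,s')$, an initial state $s_0$, and an observation map $O:S\to Z$. We assume that all actions are enabled in every state.

A *path* of length $t$ is a sequence $\rho=s_0a_0\dots s_t$ whose weight $p(\rho)=\prod_{i<t}P(s_i,a_i,s_{i+1})$ is positive. Paths from other states are defined in the same way. Replacing states by their observations gives the *history* $O(\rho)$. We only consider histories of paths, and we put $p(h)=\sum_{O(\rho)=h}p(\rho)$. The prefix of $h$ of length $i$ is $h_i$.

**Definition 2 (Policy).** A policy $\sigma$ assigns a distribution $\sigma(\cdot\mid h)$ on $A$ to every history $h$. For $h$ of length $t$, we put $r_\sigma(h)=\prod_{i<t}\sigma(a_i\mid h_i)$ and $r_\sigma(ha)=r_\sigma(h)\,\sigma(a\mid h)$.

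With $r_\sigma(\rho)=r_\sigma(O(\rho))$, the probabilities of paths and histories under $\sigma$ are

$$\mathbb P^\sigma(\rho)=p(\rho)\,r_\sigma(\rho),\qquad \mathbb P^\sigma(h)=p(h)\,r_\sigma(h).$$

An *action oracle* for $\sigma$ takes a history $h$ and returns a fresh sample of $\sigma(\cdot\mid h)$. A policy is *evaluable* if we have a subroutine that returns its probabilities. A *stand-alone controller* is a circuit that computes these probabilities without oracle calls. In running times, a call to an oracle or a given subroutine counts as one step.

**Definition 3 (Finite-State Controller).** An FSC $\mathcal F$ consists of a finite set $Q$ of nodes, an initial node, and maps $\mathsf{act}:Q\times Z\to\mathsf{Dist}(A)$ and $\mathsf{next}:Q\times Z\times A\to Q$. In node $q$, on observation $z$, it draws $a$ from $\mathsf{act}(q,z)$ and moves to $\mathsf{next}(q,z,a)$.

We identify an FSC with its policy, and write $\mathsf{FSC}_m$ for the FSCs with at most $m$ nodes. The controllers of [1] are a special case.

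## 3 The Covered-Synthesis Problem

Fix a horizon $T$. A *payoff* $R$ maps histories of length $T$ to $[0,1]$ and is given by a circuit. The *value* of a policy is $V(\pi)=\mathbb E^\pi[R]$. This includes bounded safety, bounded reach-avoid objectives and truncated discounted rewards. It also includes the probability of staying safe forever when a given fallback FSC takes over at time $T$.

**Definition 4 (Covered Value).** For $C\ge1$, the value of $\mathcal F$ covered by $\sigma$ is

$$V_C(\mathcal F,\sigma)=\sum_{|h|=T}R(h)\,\min\{\mathbb P^{\mathcal F}(h),\,C\,\mathbb P^\sigma(h)\}.$$

*Example 1.* The following bounds are immediate from the definition.

1. *A nearly regular planner.* If $\mathrm{TV}(\mathbb P^\sigma,\mathbb P^{\mathcal F})\le\eta$, then $V_1(\mathcal F,\sigma)\ge\max\{V(\sigma),V(\mathcal F)\}-\eta$. The discrepancies may be placed adversarially.
2. *A rarely successful planner.* If $\mathcal F$ is deterministic and $r_\sigma\ge1/C$ on its runs, then $V_C(\mathcal F,\sigma)=V(\mathcal F)$. The planner's own value can be as low as $V(\mathcal F)/C$.
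3. *A portfolio.* Suppose that every run of $\mathcal F$ is consistent with at least one of $k$ deterministic planners, possibly a different one for each run. Then their uniform mixture $\sigma$ satisfies $V_k(\mathcal F,\sigma)=V(\mathcal F)$.

> **Problem 1 (Covered synthesis).**
>
> **Input:** A POMDP $\mathcal P$, a horizon $T$, a payoff $R$, parameters $m,C,\varepsilon$, and an action oracle for an arbitrary policy $\sigma$.
>
> **Output:** A stand-alone controller $\pi$ with $V(\pi)\ge\sup_{\mathcal F\in\mathsf{FSC}_m}V_C(\mathcal F,\sigma)-\varepsilon$.

**Theorem 1.** *A randomized algorithm solves Problem 1 with probability at least $1-\delta$, in time polynomial in $|\mathcal P|$, $|R|$, $T$, $m$, $C$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Remark 1.* The dependence on $C$ cannot be improved to $C^{o(1)}$ under the randomized exponential time hypothesis. Take one state, two actions and the uniform policy $\sigma$. Let $R$ evaluate a 3-CNF formula with $T$ variables on the actions played, and put $m=T$ and $C=2^T$. If the formula is satisfiable, the supremum equals $1$, and running $\pi$ yields a satisfying assignment with probability at least $1-\varepsilon$.

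We prove Theorem 1 in Section 4. First we show why the output is not required to be an FSC.

**Theorem 2.** *Suppose that we are given $\mathcal P$, a set $\mathsf{Bad}\subseteq Z$, integers $T,m$, and an action oracle for a deterministic policy in $\mathsf{FSC}_m$ that never visits $\mathsf{Bad}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm running in time $\mathrm{poly}(|\mathcal P|,T,m)$ returns, with probability at least $2/3$, an explicit FSC of any size that avoids $\mathsf{Bad}$ for $T$ steps with probability greater than $1/2$.*

*Proof.* Let $\chi$ and $\iota$ be the chromatic number and the independence number of a graph with $n$ vertices. Feige and Kilian [21] showed that, for every fixed $d$, distinguishing $\chi\le n^{1/d}$ from $\iota\le n^{1/d}$ is NP-hard under randomized reductions.

Given a graph, we build a POMDP whose actions are the vertices and which repeats the following round.

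- It secretly draws a uniform index $i\in\{1,\dots,d\}$.
- It shows independent uniform vertices $v_1,\dots,v_d$, one per step, and remembers only $v_i$.
- It draws a uniform vertex $u$. If $\{v_i,u\}$ is an edge, it shows $i$ and this unordered edge, and every action except $v_i$ leads to $\mathsf{Bad}$. Otherwise it shows a blank.

Actions have no other effect, and $O(d^2n^2)$ states suffice. Let $T$ be the duration of $4dn$ rounds.

Let $\sigma$ answer $v_i$ to every edge and play a fixed action elsewhere. This policy never visits $\mathsf{Bad}$, and its oracle can be simulated in polynomial time. An FSC implements it by storing the colours of $v_1,\dots,v_d$ in an optimal colouring, which takes at most $(d+1)\chi^d$ nodes.

Now take any FSC with $M$ nodes. For a node $q$ and an index $i$, let $I_{q,i}$ consist of the vertices $v$ such that, for every edge $e\ni v$, node $q$ answers $v$ to $(i,e)$ with probability greater than $1/2$. This set is independent. Hence $\bigcup_q\prod_iI_{q,i}$ contains at most $M\iota^d$ tuples.

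Suppose that $M\iota^d\le n^d/2$. In each round, whatever the past, the tuple shown lies outside this union with probability at least $1/2$. In that case, whichever node is reached, some pair $(i,u)$ causes a wrong answer with probability at least $1/2$. The actual pair $(i,u)$ is uniform and independent of the tuple and the node. So each round fails with probability at least $1/(4dn)$, and the FSC survives $T$ steps with probability at most $1/e$.

Assume that the algorithm exists, and put $m=(d+1)n$. For large $n$ its time bound is at most $n^c$, where $c$ does not depend on $d$. Fix $d\ge c+2$, run the algorithm for $n^c$ steps, and model check its output. If $\chi\le n^{1/d}$, the check succeeds with probability at least $2/3$. If $\iota\le n^{1/d}$, then $M\iota^d\le n^{c+1}\le n^d/2$, so the check fails. ∎

## 4 The Cover-and-Improve Framework

The algorithm has two phases. The *covering* phase replaces the oracle by a stand-alone controller $\nu$ that covers almost all the finite-state behaviour covered by $\sigma$, at the price of a larger $C$. The value of $\nu$ may be poor. The *improvement* phase then reweights $\nu$ without using the oracle. Both phases rely on one spectral subroutine.

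In this section, operations on real numbers have unit cost. Appendix B explains why polynomially many bits suffice.

**Action Queries via Sampling.** We first make the oracle evaluable, as in [7]. When a history $h$ is first needed, we query it $n$ times and cache the empirical distribution $\hat\sigma(\cdot\mid h)$. We may regard the whole table $\hat\sigma$ as drawn in advance.

For each $h$, the expected distance between $\sigma(\cdot\mid h)$ and $\hat\sigma(\cdot\mid h)$ is at most $\sqrt{|A|/n}$. Coupling the two policies step by step gives $\mathbb E\,\mathrm{TV}(\mathbb P^\sigma,\mathbb P^{\hat\sigma})\le T\sqrt{|A|/n}$. Replacing $\sigma$ by $\hat\sigma$ lowers $V_C$ by at most $C$ times this distance. Thus $n=\lceil|A|(CT/\varepsilon)^2\rceil$ ensures that, for every $\mathcal F$,

$$\mathbb E\,V_C(\mathcal F,\hat\sigma)\ge V_C(\mathcal F,\sigma)-\varepsilon.\tag{1}$$

**Detecting Finite-State Behaviour.** We work with paths, because a prefix and a suffix that meet in the same hidden state can always be joined. Let $\mathcal H_t$ be the space of complex functions on paths of length $t$, with inner product

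$$\langle u,v\rangle=\sum_\rho p(\rho)\,\overline{u(\rho)}\,v(\rho).$$

A path that is in state $s$ at time $j$ splits uniquely as $xy$, where $x$ has length $j$ and ends in $s$, and $y$ starts in $s$. The $(j,s)$-*block* of $u$ is the matrix

$$u[j,s]=\Big(\sqrt{p(x)p(y)}\;u(xy)\Big)_{x,y}.$$

We call $u$ *$m$-simple* if $\|u\|\le1$ and all its blocks have rank at most $m$. Complex powers of $0$ are taken to be $0$.

**Lemma 1.** *For every $\mathcal F\in\mathsf{FSC}_m$ and $\theta\in\mathbb R$, the function $r_{\mathcal F}^{1/2+\mathrm i\theta}$ is $m$-simple.*

*Proof.* Its squared norm is $\sum_\rho p(\rho)r_{\mathcal F}(\rho)=1$. Moreover, $r_{\mathcal F}(xy)$ is the product of $r_{\mathcal F}(x)$ and a factor that depends only on $y$ and on the node reached after $x$. So, within a block, all rows with the same node are multiples of one vector. ∎

A *weighted automaton* represents a function $g\in\mathcal H_t$ as a matrix product

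$$g(\rho)=M_1(s_0,a_0,s_1)\cdots M_t(s_{t-1},a_{t-1},s_t),$$

whose first factor is a row and whose last factor is a column. Dynamic programming computes, in polynomial time, the sums of $p\,g$ and of $p\,|g|^2$ over all paths whose history has a given prefix. For the second sum, one uses the matrices $M_j\otimes\overline{M_j}$.

**Lemma 2.** *Let $\nu$ be an evaluable policy, let $w\in\mathcal H_t$ be given by a subroutine and satisfy $|w|\le1$, and put $f=w\sqrt{r_\nu}$. In time $\mathrm{poly}(|\mathcal P|,t,m,1/\gamma)$, a randomized algorithm finds a weighted automaton $g$ with $\|g\|=1$ and*

$$\mathbb E\,\mathrm{Re}\langle g,f\rangle\ \ge\ \sup_{u\ m\text{-simple}}|\langle u,f\rangle|-\gamma .$$

The proof is in Appendix A.

**Covering the Oracle.** The function $g$ is not a policy: it is complex, it reads hidden states, and it may correlate actions with later observations. It does, however, define a distribution $p|g|^2$ on paths. We keep the conditional action probabilities of this distribution and discard its predictions about the environment. The next proof shows that this preserves enough of the correlation.

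**Lemma 3.** *Let $\sigma$ be evaluable. In time $\mathrm{poly}(|\mathcal P|,T,m,C,1/\varepsilon)$, a randomized algorithm finds a stand-alone controller $\nu$ such that, for every payoff and every $\mathcal F\in\mathsf{FSC}_m$,*

$$\mathbb E\,V_{C'}(\mathcal F,\nu)\ge V_C(\mathcal F,\sigma)-\varepsilon,$$

*where $C'=O(C^3/\varepsilon^4)$ depends only on $C$ and $\varepsilon$.*

*Proof.* Put $\gamma=\varepsilon/(3\sqrt C)$ and $L=\lceil\gamma^{-2}\rceil$. Let $Y_1$ be the set of all histories of length $T$. For $k=1,\dots,L$, do the following.

1. Apply Lemma 2 to $f_k=\mathbf 1_{Y_k}\sqrt{r_\sigma}$, obtaining $g_k$.
2. Define a distribution on histories of length $T$ by $B_k(h)=\sum_{O(\rho)=h}p(\rho)|g_k(\rho)|^2$.
3. Let $\nu_k(a\mid h)$ be the conditional probability under $B_k$ that the prefix $h$ is followed by $a$. If the prefix has probability zero, use the uniform distribution.
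4. Put $Y_{k+1}=\{h\in Y_k: r_{\nu_k}(h)<\gamma^2r_\sigma(h)\}$.

Each $\nu_k$ is stand-alone, and membership in $Y_k$ can be tested in polynomial time. We measure what remains uncovered by

$$\mu_k=\sup_{\mathcal F\in\mathsf{FSC}_m}\ \sum_{h\in Y_k}\min\{\mathbb P^{\mathcal F}(h),C\,\mathbb P^\sigma(h)\}.$$

We have $\langle\sqrt{r_{\mathcal F}},f_k\rangle=\sum_{h\in Y_k}\sqrt{\mathbb P^{\mathcal F}(h)\mathbb P^\sigma(h)}$. Since $\min\{a,b\}\le\sqrt{ab}$, Lemmas 1 and 2 give

$$\mathbb E\,\mathrm{Re}\langle g_k,f_k\rangle\ge\mathbb E\,\mu_k/\sqrt C-\gamma.\tag{2}$$

For an upper bound, apply Cauchy–Schwarz to the paths of each history:

$$\mathrm{Re}\langle g_k,f_k\rangle\le\sum_{h\in Y_k}\sqrt{B_k(h)\,\mathbb P^\sigma(h)}.$$

By Cauchy–Schwarz again, the histories in $Y_k\setminus Y_{k+1}$ contribute at most $\sqrt{\mathbb P^\sigma(Y_k\setminus Y_{k+1})}$.

To bound the rest, factor $B_k(h)=r_{\nu_k}(h)\,e(h)$. Here $e(h)=\prod_{t<T}B_k(z_{t+1}\mid h_ta_t)$ on the support of $B_k$, and $e(h)=0$ elsewhere. Running $\sigma$ against an environment with these conditional probabilities shows that $\sum_h r_\sigma(h)e(h)\le1$. For $h\in Y_{k+1}$, exchanging the two policy factors gives

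$$B_k(h)\,\mathbb P^\sigma(h)=r_\sigma(h)e(h)\,\mathbb P^{\nu_k}(h)\le\gamma^2\,r_\sigma(h)e(h)\,\mathbb P^\sigma(h).$$

So $Y_{k+1}$ contributes at most $\gamma$, once more by Cauchy–Schwarz. Hence

$$\mathrm{Re}\langle g_k,f_k\rangle\le\gamma+\sqrt{\mathbb P^\sigma(Y_k\setminus Y_{k+1})}.\tag{3}$$

The sets $Y_k\setminus Y_{k+1}$ are disjoint, so the square roots in (3) sum to at most $\sqrt L$. The sequence $\mu_k$ is non-increasing. Averaging (2) and (3) over $k$ therefore yields

$$\mathbb E\,\mu_{L+1}\le\sqrt C\,(2\gamma+L^{-1/2})\le\varepsilon.$$

Let $\nu$ be the uniform mixture of the $\nu_k$. That is, $r_\nu=\frac1L\sum_kr_{\nu_k}$, and $\nu(a\mid h)=r_\nu(ha)/r_\nu(h)$ whenever $r_\nu(h)>0$. Put $C'=CL/\gamma^2$. Outside $Y_{L+1}$ we have $C'\,\mathbb P^\nu\ge C\,\mathbb P^\sigma$. Thus $V_{C'}(\mathcal F,\nu)\ge V_C(\mathcal F,\sigma)-\mu_{L+1}$. ∎

**Improving the Cover.** We now fix a stand-alone controller $\nu$, and write $C$ again for the coverage factor.

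**Lemma 4.** *In time polynomial in $|\mathcal P|$, $|R|$, $|\nu|$, $T$, $m$, $C$ and $1/\varepsilon$, a randomized algorithm finds a stand-alone controller $\pi$ with $\mathbb E\,V(\pi)\ge V_C(\mathcal F,\nu)-\varepsilon$ for every $\mathcal F\in\mathsf{FSC}_m$.*

To prove this, we optimize over likelihood ratios with respect to $\nu$. For $0\le t<T$, let $\mathcal K_t$ be the space of real functions on pairs $ha$ with $|h|=t$ and $r_\nu(ha)>0$. We view them as random variables along a run of $\nu$, with inner product $\langle u,v\rangle_\nu=\mathbb E^\nu[uv]$. We write $\mathbb E_t$ for conditional expectation given $h_t$.

For $\ell=(\ell_0,\dots,\ell_{T-1})\in\bigoplus_t\mathcal K_t$, put $\ell_{-1}=1$ and

$$J_0(\ell)=\mathbb E^\nu\Big[R\,\ell_{T-1}-\sum_{t<T}\big((\mathbb E_t\ell_t-\ell_{t-1})_++(-\ell_t)_+\big)\Big].$$

The two penalties charge for creating probability mass and for negative mass. Let $\pi_\ell(a\mid h)$ be proportional to $\nu(a\mid h)\,\ell_t(ha)_+$. If these weights all vanish, let $\pi_\ell(\cdot\mid h)=\nu(\cdot\mid h)$. Finally, define the truncated likelihood ratio

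$$\ell^{\mathcal F}_t(ha)=\min\{r_{\mathcal F}(ha)/r_\nu(ha),\,C\}.$$

**Lemma 5.** *Every $\ell$ satisfies $V(\pi_\ell)\ge J_0(\ell)$. For $\ell^{\mathcal F}$ all penalties vanish, and $J_0(\ell^{\mathcal F})=V_C(\mathcal F,\nu)$.*

*Proof.* Let $y_t=r_{\pi_\ell}(h_ta_t)/r_\nu(h_ta_t)$ and $y_{-1}=1$, so that $V(\pi_\ell)=\mathbb E^\nu[R\,y_{T-1}]$. Put

$$c_t=\mathbb E_t[(\ell_t)_+]=\mathbb E_t\ell_t+\mathbb E_t[(-\ell_t)_+].$$

If $c_t>0$, then $y_t=y_{t-1}(\ell_t)_+/c_t$, and hence $\mathbb E_t[(\ell_t-y_t)_+]=(c_t-y_{t-1})_+$. If $c_t=0$, both sides of this identity are zero. In either case,

$$\mathbb E_t[(\ell_t-y_t)_+]\le(\ell_{t-1}-y_{t-1})_++(\mathbb E_t\ell_t-\ell_{t-1})_++\mathbb E_t[(-\ell_t)_+].$$

By induction, $\mathbb E^\nu[(\ell_{T-1}-y_{T-1})_+]$ is at most the expected total penalty. The first claim follows because $0\le R\le1$.

The untruncated ratio $r_{\mathcal F}/r_\nu$ is a non-negative supermartingale under $\nu$ that starts at $1$. By Jensen's inequality, so is its minimum with $C$. Hence the penalties vanish, and the remaining term is $V_C(\mathcal F,\nu)$. ∎

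It remains to maximize the concave function $J_0$ well enough to compete with every $\ell^{\mathcal F}$. Lemma 2 does not apply directly, since the truncation involves the arbitrary policy $\nu$ and destroys low rank. We separate the two policies by writing the minimum as an average of products.

**Lemma 6.** *Let $w\in\mathcal K_t$ be given by a subroutine and satisfy $|w|\le1$. In time polynomial in $|\mathcal P|$, $|\nu|$, $T$, $m$, $C$ and $1/\gamma$, a randomized algorithm finds $\varphi\in\mathcal K_t$ with $\|\varphi\|_\nu^2\le C$ and*

$$\mathbb E\,\langle w,\varphi\rangle_\nu\ge\langle w,\ell_t^{\mathcal F}\rangle_\nu-\gamma\sqrt C\qquad\text{for every }\mathcal F\in\mathsf{FSC}_m.$$

*The function $\varphi$ can be evaluated in polynomial time without calling $w$.*

*Proof.* Draw $\theta$ from the Cauchy distribution of scale $1/2$, whose characteristic function is $e^{-|u|/2}$. For all $a,b\ge0$,

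$$\min\{a,b\}=\mathbb E_\theta\big[a^{1/2-\mathrm i\theta}\,b^{1/2+\mathrm i\theta}\big].\tag{4}$$

Indeed, for positive $a$ and $b$, both sides equal $\sqrt{ab}\,e^{-|\ln(b/a)|/2}$.

Regard $w$ as a function on paths of length $t+1$, equal to zero where $r_\nu=0$. Put $f_\theta=w\,(Cr_\nu)^{\mathrm i\theta}\sqrt{r_\nu}$. By (4),

$$\langle w,\ell_t^{\mathcal F}\rangle_\nu=\sum_\rho p\,w\,\min\{r_{\mathcal F},Cr_\nu\}=\sqrt C\;\mathbb E_\theta\big\langle r_{\mathcal F}^{1/2+\mathrm i\theta},f_\theta\big\rangle.\tag{5}$$

Apply Lemma 2 to $f_\theta$, obtaining $g$. On paths with $r_\nu>0$, define

$$\Phi=\sqrt{C/r_\nu}\;\mathrm{Re}\big[\,\overline g\,(Cr_\nu)^{\mathrm i\theta}\big],\qquad\varphi(ha)=\mathbb E^\nu[\Phi\mid ha].$$

Then $\|\varphi\|_\nu^2\le\mathbb E^\nu[\Phi^2]\le C\|g\|^2=C$. Since $w$ is real and depends only on $ha$,

$$\langle w,\varphi\rangle_\nu=\mathbb E^\nu[w\Phi]=\sqrt C\,\mathrm{Re}\langle g,f_\theta\rangle.$$

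The inequality now follows from Lemmas 1 and 2 and from (5). To evaluate $\varphi(ha)$, we only need $\theta$, $r_\nu(ha)$, $p(h)$, and the sum of $p\,g$ over the paths whose history starts with $ha$. ∎

*Proof (of Lemma 4).* Put

$$\beta=\frac{\varepsilon}{4T},\qquad\gamma=\frac{\varepsilon}{8T\sqrt C},\qquad\eta=\frac{\varepsilon\beta}{40TC}.$$

Let $\psi(u)$ equal $0$ for $u\le0$, $u^2/(2\beta)$ for $0\le u\le\beta$, and $u-\beta/2$ for $u\ge\beta$. Define $J$ like $J_0$, with $\psi$ in place of $(\cdot)_+$ in both penalties. Then $J$ is concave and $J_0\ge J-T\beta$. Also $J(0)=0$ and $J(\ell^{\mathcal F})=V_C(\mathcal F,\nu)$.

Put $d_t=\psi'(\mathbb E_t\ell_t-\ell_{t-1})$ for $t<T$, and $d_T=R$. The gradient of $J$ has components

$$\nabla_tJ(\ell)(ha)=\psi'(-\ell_t(ha))-d_t(h)+\sum_z\frac{p(haz)}{p(h)}\,d_{t+1}(haz).$$

They are bounded by $2$ in absolute value, and each value is computed from polynomially many values of $\ell$. Since $\psi'$ is $1/\beta$-Lipschitz, every direction $v$ satisfies, with $v_{-1}=0$,

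$$J(\ell+v)-J(\ell)-\langle\nabla J(\ell),v\rangle_\nu\ \ge\ -\frac1{2\beta}\sum_t\big(\|\mathbb E_tv_t-v_{t-1}\|_\nu^2+\|v_t\|_\nu^2\big)\ \ge\ -\frac5{2\beta}\|v\|_\nu^2.\tag{6}$$

Start from $\ell^0=0$. In iteration $k$, apply Lemma 6 to $\frac12\nabla_tJ(\ell^k)$ for each $t$, obtaining $\varphi^k=(\varphi^k_t)_t$. Set

$$\ell^{k+1}=(1-\eta)\,\ell^k+\eta\,\varphi^k.$$

Each $\ell^k_t$ is a linear combination of $k$ functions, none of which calls an earlier iterate. So it can be evaluated in polynomial time. Moreover, $\|\varphi^k-\ell^k\|_\nu^2\le4TC$.

Fix $\mathcal F$ and let $\Delta_k=V_C(\mathcal F,\nu)-\mathbb E\,J(\ell^k)$. Lemma 6 and concavity give

$$\mathbb E\langle\nabla J(\ell^k),\varphi^k-\ell^k\rangle_\nu\ \ge\ \mathbb E\langle\nabla J(\ell^k),\ell^{\mathcal F}-\ell^k\rangle_\nu-2T\gamma\sqrt C\ \ge\ \Delta_k-\varepsilon/4.$$

With (6), this yields

$$\Delta_{k+1}\le(1-\eta)\Delta_k+\eta\varepsilon/4+10\eta^2TC/\beta=(1-\eta)\Delta_k+\eta\varepsilon/2.$$

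Since $\Delta_0\le1$, we have $\Delta_K\le3\varepsilon/4$ for $K=\lceil\eta^{-1}\ln(4/\varepsilon)\rceil$. Return $\pi=\pi_{\ell^K}$. By Lemma 5,

$$\mathbb E\,V(\pi)\ge\mathbb E\,J(\ell^K)-T\beta\ge V_C(\mathcal F,\nu)-\varepsilon.\qquad∎$$

The main theorem follows by composing the two phases.

*Proof (of Theorem 1).* Let $v$ be the supremum in Problem 1 and put $\varepsilon'=\varepsilon/6$. With accuracy $\varepsilon'$, pass to $\hat\sigma$, apply Lemma 3, and then apply Lemma 4 with coverage factor $C'$. Together with (1), the lemmas give $\mathbb E\,V(\pi)\ge v-3\varepsilon'$.

As $V(\pi)\in[0,1]$, the event $V(\pi)\ge v-4\varepsilon'$ has probability at least $\varepsilon'$. Repeat the construction independently $\lceil\ln(2/\delta)/\varepsilon'\rceil$ times. Then the event occurs at least once, except with probability $\delta/2$. By Hoeffding's inequality, polynomially many simulations estimate the values of all candidates within $\varepsilon'$, except with probability $\delta/2$. Outside these two exceptional events, the candidate with the best estimate has value at least $v-6\varepsilon'$. ∎

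## 5 Exact Model Checking for Regular Oracles

We return to the setting of [1], where the oracle is deterministic and regular and the horizon is infinite. Theorem 2 rules out efficient synthesis of FSCs even here. We show that exact verification can nevertheless be kept.

Consider the objective $\Diamond\Box\neg\mathsf{Bad}$ of visiting $\mathsf{Bad}$ finitely often. Safety is the case where bad states are absorbing. For unbounded reach-avoid objectives, make the target and the unsafe states absorbing, and declare every non-target observation bad.

We read paths as words over $A\times S$. For a deterministic policy $\sigma$, let $L_\sigma$ be the set of paths consistent with it.

**Definition 5 (Path Automaton).** A path automaton is a deterministic finite automaton (DFA) $\mathcal D$ over $A\times S$ whose language $L$ satisfies the following conditions.

1. $L$ is a non-empty, prefix-closed set of paths.
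2. Every $\rho\in L$, with last state $s$, has an action $a$ such that its one-step extensions in $L$ are exactly the paths $\rho as'$ with $P(s,a,s')>0$.
3. Paths in $L$ with the same history have the same action.

These actions define a policy $\pi_{\mathcal D}$, and $L=L_{\pi_{\mathcal D}}$ by induction on length. To execute this policy, maintain the set of pairs of a POMDP state and a DFA state that are reached by accepted paths with the current history. This takes polynomial time per step, although exponentially many sets may occur.

The sets play no role in verification. The closed loop is a Markov chain on the pairs themselves, so the probability of the objective can be computed exactly in polynomial time [22].

Call $\rho\in L_\sigma$ *settled* if no proper extension of it in $L_\sigma$ ends in $\mathsf{Bad}$. Let $\mathsf{set}_T(\sigma)$ be the probability that the path of length $T$ is settled. If $\sigma$ is an FSC, then $\mathsf{set}_T(\sigma)$ increases to $\mathbb P^\sigma(\Diamond\Box\neg\mathsf{Bad})$. This is because almost every run of a finite chain enters a bottom component and visits all its states infinitely often. So every deterministic FSC that exceeds a threshold $\alpha$ satisfies the hypothesis below for some $T$ and $\varepsilon>0$.

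**Theorem 3.** *There is a randomized algorithm with the following properties. Its input is $\mathcal P$, $\mathsf{Bad}$, a rational threshold $\alpha$, an integer $T$, and an action oracle for a deterministic policy $\sigma$.*

- *(Correctness) Any output is a path automaton $\mathcal D$ with $\mathbb P^{\pi_{\mathcal D}}(\Diamond\Box\neg\mathsf{Bad})>\alpha$.*
- *(Efficiency) If $\sigma\in\mathsf{FSC}_m$ and $\mathsf{set}_T(\sigma)\ge\alpha+\varepsilon$, it returns an output in expected time polynomial in the input size, $m$, $T$ and $1/\varepsilon$.*

*Proof.* We run $L^*$ with target $L_\sigma$ and answer membership queries with the oracle. If $\sigma\in\mathsf{FSC}_m$, the target has a DFA with at most $n=m|S|+1$ states. By Angluin's theorem [2], $L^*$ then proposes at most $n$ hypotheses, each with at most $n$ states. Its running time is polynomial in $n$, the alphabet size and the length of the longest counterexample. We treat each hypothesis $\mathcal D$, with language $L$, in three steps.

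First, we check Definition 5. Conditions 1 and 2 are checked by graph search in the product of $\mathcal D$ with a DFA for the paths of $\mathcal P$. Condition 3 is checked in two copies of this product, synchronized on actions and observations. A violation is witnessed by polynomially many words of polynomial length. Since $L_\sigma$ satisfies all three conditions, membership queries find a counterexample among these words.

Second, if $\mathcal D$ is a path automaton, we model check it, and we return it if its probability exceeds $\alpha$. This proves correctness.

Otherwise, we repeat the following trial. Sample a path $\rho$ of length $T$ from $\sigma$. If $\rho\notin L$, it is a counterexample. If $\rho\in L$, find a shortest proper extension $\rho'\in L$ that ends in $\mathsf{Bad}$, if one exists. If $\rho'\notin L_\sigma$, it is a counterexample, of length at most $T+|S|\,|\mathcal D|$.

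A trial with a settled $\rho$ fails only if $\rho\in L$ and no such extension exists. In that case $\rho$ is also settled for $\pi_{\mathcal D}$, and it has probability $p(\rho)$ under both policies. Since the model check failed, these paths have total probability at most $\alpha$. So each trial succeeds with probability at least $\varepsilon$, which gives the time bound. ∎

In particular, take the instances in the proof of Theorem 2 with $\chi\le n^{1/d}$. Their oracle is settled at time $0$, so verified path automata for them are found in expected polynomial time.

## 6 Conclusion and Future Work

For explicit POMDPs and bounded horizons, a planner supports polynomial-time synthesis as soon as it covers a good small controller within a polynomial factor. It need not be regular, and it need not perform well itself. Requiring an explicit FSC as output makes the task intractable even with a perfect planner, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For deterministic regular planners, path automata avoid this obstacle and retain exact verification.

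Three limitations remain. The guarantee of Theorem 1 is probabilistic, and we do not know whether a deterministic certificate, as in Theorem 3, can be obtained for imperfect planners. Lemma 1 uses deterministic memory updates, so controllers with hidden random updates are not covered. Finally, our polynomials have large degree, and we have not implemented the algorithms.

## A Missing Proof from Section 4

*Proof (of Lemma 2).* Note that $\|f\|\le1$. Put $D=\lceil12\,m\,t^2|S|^2/\gamma^2\rceil$ and $d=D|S||A|$.

For $j=0,\dots,t$ and $s\in S$, we construct a space $U_{j,s}\subseteq\mathcal H_j$ of functions supported on the paths that end in $s$. It has dimension at most $D$ and comes with an orthonormal basis. Let $\Pi_j$ be the orthogonal projection of $\mathcal H_t$ onto the functions $v$ such that, for every $s$ and every suffix $y$ from $s$, the column $x\mapsto v(xy)$ lies in $U_{j,s}$. We start with $U_{0,s_0}=\mathcal H_0$, so $\Pi_0$ is the identity.

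*Extending the bases.* Fix $j\ge1$ and $s$. For each pair $(s',a)$ with $P(s',a,s)>0$ and each basis element $b$ of $U_{j-1,s'}$, form the function

$$x'as\ \longmapsto\ b(x')\big/\sqrt{P(s',a,s)},$$

extended by zero to all other paths. These functions $b_1,b_2,\dots$ are orthonormal, and there are at most $d$ of them. Call their span $W_{j,s}$. The range of $\Pi_{j-1}$ consists exactly of the functions whose columns at time $j$ lie in the spaces $W_{j,s}$. We will choose $U_{j,s}\subseteq W_{j,s}$, so the projections are nested.

*Estimating the Gram matrix.* Define

$$c_k(y)=\sum_xp(x)\,\overline{b_k(x)}\,f(xy),\qquad G=\sum_yp(y)\,c(y)\,c(y)^*.$$

The matrix $G$ is positive semidefinite, and its trace is at most $\|f\|^2\le1$.

Draw from $\mathbb P^\nu$ a path $xy$ of length $t$ and, independently, a path $\tilde x$ of length $j$. If both $x$ and $\tilde x$ end in $s$, put

$$X_{kl}=\frac{\overline{b_k(x)}\;b_l(\tilde x)\;f(xy)\;\overline{f(\tilde xy)}}{r_\nu(xy)\;r_\nu(\tilde x)}.$$

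Otherwise put $X_{kl}=0$. Since $f$ vanishes wherever $r_\nu$ does, $\mathbb E\,X=G$. Since $|f|^2\le r_\nu$,

$$\mathbb E|X_{kl}|^2\le\sum_{x}\ \sum_{\tilde x:\,r_\nu(\tilde x)>0}p(x)|b_k(x)|^2\;p(\tilde x)|b_l(\tilde x)|^2\sum_yp(y)\frac{r_\nu(\tilde xy)}{r_\nu(\tilde x)}\le1.$$

Here the innermost sum is a total conditional probability, and so equals $1$. Let $\hat G$ be the Hermitian part of the average of $(dD)^2$ independent copies of $X$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\|\hat G-G\|_{\rm op}\le1/D$.

*Truncating.* Identify $W_{j,s}$ with its space of coefficients. Let $U_{j,s}$ be spanned by $D$ leading eigenvectors of $\hat G$, or by all of them if there are fewer. Let $\Lambda$ be the projection onto the discarded eigenvectors. The $(D+1)$-st eigenvalue of $G$ is at most $1/D$, so Weyl's inequality gives

$$\|\Lambda G\Lambda\|_{\rm op}\le1/D+2\|\hat G-G\|_{\rm op}.\tag{7}$$

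Put $e_j=(\Pi_{j-1}-\Pi_j)f$. Its column at $y$ has coefficient vector $\Lambda c(y)$. Therefore $\|e_j[j,s]\|_{\rm op}^2=\|\Lambda G\Lambda\|_{\rm op}$, and $\mathbb E\|e_j[j,s]\|_{\rm op}\le\sqrt{3/D}$.

*Summing the errors.* Every block of an $m$-simple function $u$ has Frobenius norm at most $1$, and hence trace norm at most $\sqrt m$. Since $f=\Pi_tf+\sum_{j=1}^te_j$, the duality between the trace norm and the operator norm gives, for all such $u$,

$$|\langle u,f\rangle|\le\|\Pi_tf\|+\sqrt m\,\sum_{j,s}\|e_j[j,s]\|_{\rm op}.$$

The expectation of the last term is at most $t|S|\sqrt{3m/D}\le\gamma/2$.

*Output.* Now let $b_1,b_2,\dots$ be the basis of $\bigoplus_sU_{t,s}$, which is non-empty. Let $c_k=\langle b_k,f\rangle$, so that $\|c\|=\|\Pi_tf\|$. For $\rho$ drawn from $\mathbb P^\nu$, the variable $\overline{b_k(\rho)}f(\rho)/r_\nu(\rho)$ has mean $c_k$ and second moment at most $1$. Polynomially many samples thus give an estimate $\hat c$ with $\mathbb E\|\hat c-c\|\le\gamma/4$.

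Return $g=\sum_k\hat c_kb_k/\|\hat c\|$, or $g=b_1$ if $\hat c=0$. In both cases $\|g\|=1$ and

$$\mathrm{Re}\langle g,f\rangle\ge\|c\|-2\|\hat c-c\|.$$

This proves the claimed inequality. Finally, the vector of basis values at time $j$ is a linear function of the vector at time $j-1$, with coefficients determined by the last transition. So $g$ is a weighted automaton of dimension at most $D|S|$. ∎

## B Finite Precision

The following changes implement Section 4 with polynomially many bits. They affect only the constants in the choice of parameters.

1. In Lemma 2, compute $\hat G$ and $\hat c$ to inverse-polynomial additive accuracy and round them to rationals. Replace the eigenbasis by a nearby, exactly orthonormal basis over $\mathbb Q(\mathrm i)$, obtained by rounding through the Cayley transform. This adds $O(1/D)$ to (7). The bit length of this basis does not depend on earlier layers. All entries of the automata are then rationals of polynomial length, divided by square roots of such rationals.

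2. In Lemma 3, replace $B_k$ by its average with the law of the uniform policy. Every conditioning event then has probability at least $2^{-\mathrm{poly}}$. Round each $\nu_k(\cdot\mid h)$ to a rational distribution, with relative error at most $1/(2T)$. The two changes lower $B_k$ and $r_{\nu_k}$ by a factor of at most $2$ each, so the right side of (3) at most doubles. The probabilities of $\hat\sigma$ and $\nu$ are now rationals of polynomial length, and membership in $Y_k$ is decided exactly.

3. In Lemma 6, restrict $\theta$ to a polynomially long interval and sample it with polynomially many bits. The omitted tail has inverse-polynomial probability. The inner product in (5) is bounded by $1$ and is $2^{\mathrm{poly}}$-Lipschitz in $\theta$. So (5) holds up to any prescribed inverse-polynomial error. Rounding $\varphi$ pointwise to the same accuracy changes its norm and its correlation with $w$ by at most that amount.

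With rational parameters, the iteration of Lemma 4 is then carried out exactly, and the returned controller is a Boolean circuit of polynomial size.
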